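# Untrimmed Kullback-Leibler bandwidth selection and ASE: a characterization of kernels with Gaussian tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kullback-Leibler method of bandwidth selection is meant to estimate a weighted average square error (ASE), and its known justification needs a weight that trims the tails. We ask what survives without trimming. The method is then ordinary likelihood cross validation, and ASE is the average squared relative error at the data. We treat smooth univariate densities with regular tails of extreme value index in $[0,1/2)$, and symmetric unimodal Lipschitz kernels $K$ with all moments finite. For each such density, the method attains the smallest ASE up to a stochastically bounded factor if and only if $-\log K(z)$ is of exact order $z^2$. For the normal kernel and balanced tails we find the limit law of this factor. No selector makes the factor tend to one at every density of the class, although any fixed tolerance can be met.

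*Keywords:* Average square error, Bandwidth selection, Extreme spacings, Kullback-Leibler method.

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be a random sample from a density $f$ on the real line, and let

$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=h^{-1}K(x/h).$$

Write $\hat f_{j,h}$ for the estimator built from the $n-1$ observations other than $X_j$. For a weight $w$ and $u=wf$, Marron (1987) and Kim (2000) pair the loss $n^{-1}\sum_j[\hat f_h(X_j)-f(X_j)]^2f(X_j)^{-1}w(X_j)$ with the criterion $\prod_j\{\hat f_{j,h}(X_j)^{u(X_j)}\exp(-\int\hat f_hu)\}$. The link is a Taylor expansion of the logarithm, which needs $f$ to stay away from zero on the support of the weight.

The criterion in common use has $u\equiv1$. Up to a constant factor in the criterion, the pair is then

$$d_A(h)=n^{-1}\sum_{j=1}^n\Big[\frac{\hat f_h(X_j)}{f(X_j)}-1\Big]^2,\qquad KL(h)=\prod_{j=1}^n\hat f_{j,h}(X_j).$$

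Let $\hat h_0$ minimize $d_A$ and let $\hat h_K$ maximize $KL$, both over all $h>0$. We ask whether $\hat h_K$ still does the work of $\hat h_0$.

The Taylor expansion gives no reason to expect this, since it fails at the extreme observations, and these turn out to determine both bandwidths. An isolated point enters $d_A$ through its own peak $K(0)/(nh)$. It enters $KL$ through the tail of the kernel placed at its nearest neighbour. Under the assumptions of the next section, these different effects lead to bandwidths of the same order exactly when the kernel has Gaussian tails.

## 2. THEORETICAL RESULTS

When $w/f$ is bounded, ASE behaves like a weighted integrated square error; see Hall (1982), Marron (1986) and Marron and Härdle (1986). With trimming, Marron (1987) proved that the Kullback-Leibler bandwidth is asymptotically optimal for ASE, and Kim (2000) gave the relative rate $n^{-1/10}$.

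Without trimming, Schuster and Gregory (1981) and Broniatowski, Deheuvels and Devroye (1989) related the consistency of the method to the extreme spacings. The closest earlier work is Hall (1987). He showed how the tails of $K$ and $f$ jointly govern likelihood cross validation, and compared it with the minimizer of Kullback-Leibler loss. That loss reacts to the tail of $K$ just as the criterion does. The loss $d_A$ does not, as we shall see.

Let $Q$ be the quantile function of $f$. We assume the following.

(i) $K$ is a symmetric Lipschitz probability density, nonincreasing on $[0,\infty)$, with all moments finite. We put $2k=\int z^2K$ and $\psi(z)=\log\{K(0)/K(z)\}\in[0,\infty]$.

(ii) $f$ is bounded and twice continuously differentiable on $R$, the set $\{f>0\}$ is an interval, and $|f'|+|f''|\le C_\epsilon f^{1-\epsilon}$ for every $\epsilon\in(0,1)$.

(iii) $q_-(p)=1/f(Q(p))$ and $q_+(p)=1/f(Q(1-p))$ are regularly varying at $0$, with indices $-1-\xi_-$ and $-1-\xi_+$, where $0\le\xi_\pm<1/2$.

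Condition (iii) is the density-quantile condition of Parzen (1979), and $\xi_\pm$ are the extreme value indices. Let $\mathcal F$ be the class defined by (ii) and (iii). It contains the normal, logistic and lognormal densities, and Student's densities with more than two degrees of freedom.

Set $\xi=\max(\xi_-,\xi_+)$ and

$$a_n^\pm=n^{-1}q_\pm(1/n),\quad a_n=\max(a_n^-,a_n^+),\quad h_n=(a_n^2/n)^{1/6},\quad B=k^2\int_{f>0}(f'')^2/f .$$

Then $a_n=n^{\xi+o(1)}$. By (iii) we have $\int f^{1/2}<\infty$, so $0<B<\infty$ by (ii). Put

$$D_j=\min_{i\ne j}|X_i-X_j|,\qquad S_n=\sum_jD_j^2,\qquad T_n=\sum_j\{nf(X_j)\}^{-2}.$$

We judge a random bandwidth $\hat h$ by $R_n(\hat h)=d_A(\hat h)/d_A(\hat h_0)$. We write $Y_n\asymp_pb_n$ if $Y_n/b_n$ and its reciprocal are both $O_p(1)$, and we set $\varrho(x)=(x^4+2x^{-2})/3$.

**Theorem 1.** *Under (i)-(iii),*

$$\hat h_0=\Big\{\frac{K(0)^2T_n}{2Bn}\Big\}^{1/6}(1+o_p(1))\asymp_ph_n .$$

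*A random bandwidth satisfies $R_n(\hat h)=O_p(1)$ if and only if $\hat h\asymp_ph_n$. In that case $R_n(\hat h)=\varrho(\hat h/\hat h_0)+o_p(1)$.*

**Theorem 2.** *Assume (i) and fix any $f\in\mathcal F$. Then $R_n(\hat h_K)=O_p(1)$ if and only if*

$$0<\liminf_{z\to\infty}\frac{\psi(z)}{z^2}\le\limsup_{z\to\infty}\frac{\psi(z)}{z^2}<\infty. \tag{2.1}$$

Condition (2.1) does not involve $f$. The normal kernel succeeds even for Student data. Compactly supported kernels and the Laplace kernel fail at every density in $\mathcal F$.

Bandwidths of the classical order $n^{-1/5}$ also fail. By (3.6) below, their ratio $R_n$ is at least of order $n^{1/15}a_n^{2/3}$. These statements concern $d_A$ only, since a bandwidth of order $h_n$ oversmooths for integrated square error.

To describe the limit law, let $\Gamma_1^\pm<\Gamma_2^\pm<\cdots$ be two independent unit Poisson processes. Put $\gamma_0^\pm=\infty$ and

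$$\gamma_i^\pm=\int_{\Gamma_i^\pm}^{\Gamma_{i+1}^\pm}s^{-1-\xi_\pm}ds,\qquad S^\pm=\sum_{i\ge1}\min(\gamma_{i-1}^\pm,\gamma_i^\pm)^2,\qquad T^\pm=\sum_{i\ge1}(\Gamma_i^\pm)^{-2-2\xi_\pm}.$$

**Theorem 3.** *Let $K$ be the standard normal density and let $f\in\mathcal F$. Then*

$$\hat h_K=\{S_n/(2Bn)\}^{1/6}(1+o_p(1)).$$

*Suppose also that the tails are balanced, in the sense that $a_n^\pm/a_n\to\lambda_\pm\in[0,1]$. Then, in distribution,*

$$\frac{\hat h_K}{\hat h_0}\to\rho=\Big\{2\pi\,\frac{\lambda_-^2S^-+\lambda_+^2S^+}{\lambda_-^2T^-+\lambda_+^2T^+}\Big\}^{1/6},\qquad R_n(\hat h_K)\to\varrho(\rho),$$

*and the law of $\rho$ has no atoms.*

For example, let both $f$ and $K$ be standard normal. Then $a_n^2\sim1/(2\log n)$ and $B=1/2$, and $T^-+T^+$ has Laplace transform $\exp(-2\sqrt{\pi s})$. Hence, in distribution,

$$(2n\log n)^{1/6}\hat h_0\to|Z|^{-1/3},\qquad(2n\log n)^{1/6}\hat h_K\to(S^-+S^+)^{1/6},$$

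where $Z$ is standard normal.

The next result says how far another selector can improve on a bounded ratio. A selector is a measurable function of the sample alone.

**Theorem 4.** *Assume (i).*

*(a) For every $\epsilon>0$ there is a selector with $\limsup_nP\{R_n(\hat h)>1+\epsilon\}\le\epsilon$ for every $f\in\mathcal F$.*

*(b) Let $f_0\in\mathcal F$. Suppose that a selector has $R_n(\hat h)\to1$ in probability under each $g\in\mathcal F$ that is a constant multiple of $f_0$ on $\{f_0<\theta\}$ for some $\theta>0$. Then there is an $f_*\in\mathcal F$ under which $R_n(\hat h)\to\infty$ in probability along a subsequence. In particular, no selector has $R_n\to1$ throughout $\mathcal F$.*

The bound $1/2$ in (iii) cannot be raised in any useful way. If $\xi>1/2$, then (3.6) gives $\inf_{h\le M}d_A(h)\to\infty$ for every $M$. For $h>M$ we have $d_A(h)\ge n^{-1}\sum_j[1-K(0)/\{Mf(X_j)\}]_+^2$. So $\min d_A\to1$ in probability, which is the loss of the estimator zero. We do not treat $\xi=1/2$, negative indices, or higher dimensions.

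## 3. PROOFS

Throughout, $n$ is large and $c,C$ are positive constants that may depend on $f$ and $K$. The facts on regular variation that we use are in Chapter 1 of Bingham, Goldie and Teugels (1987). In particular, Potter's bound gives

$$q_\pm(s/n)\le Cna_n^\pm s^{-3/4},\qquad1\le s\le3n/4. \tag{3.1}$$

Set $f_h=K_h*f$, $r_j=\hat f_{j,h}(X_j)/f(X_j)$ and $d_K(h)=-2n^{-1}\sum_j\log r_j$, so that $\hat h_K$ minimizes $d_K$. Both minimizers exist. Indeed, $d_K$ is finite for large $h$ and tends to infinity at $0$ and $\infty$, while $d_A$ tends to infinity at $0$ and to $1$ from below at $\infty$.

Define

$$\delta=(1-2\xi)/200,\qquad H_n=[h_n/\log n,\ n^{-\delta}],\qquad z_n=a_n/h_n,\qquad\Lambda(h)=nh^4+a_n^2h^{-2}.$$

The sequence $z_n$ is regularly varying with index $(1+4\xi)/6$. Also $nh_n^4=z_n^2$ and $\Lambda(th_n)=z_n^2(t^4+t^{-2})\ge z_n^2$. Next put

$$\beta_n=\frac{n^{1/20}}{nh_n},\qquad I=\{f\ge\beta_n\},\qquad J=\{f\ge n^{-1-\xi-1/30}\},\qquad N=n^{1/15}z_n .$$

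Then $1/n\le\beta_n\to0$, $I\subset J$, and $f\ge n^{-2}$ on $J$.

By (iii), $P\{f(X)<y\}\le y^{1/(1+\xi)+o(1)}$ as $y\to0$. The Lebesgue measure of $J$ satisfies

$$|J|\le\sum_\pm\int_0^{1/2}\min(q_\pm,n^{1+\xi+1/30})\le n^{1/20}a_n.$$

Since $\beta_n=n^{1/20}z_n/(na_n)$ and $a_n/h\le\Lambda(h)/z_n$, we get, for any fixed $C$ and all $h>0$,

$$nP\{f(X)<C\beta_n\}\le N,\qquad nP(X\notin J)\to0,\qquad N+|J|/h\le n^{-1/11}\Lambda(h). \tag{3.2}$$

Thus $O_p(N)$ observations lie outside $I$, and we may assume that all observations lie in $J$.

Lemma 1 below shows that $S_n\asymp_pa_n^2$ and $T_n\asymp_pa_n^2$. Lemma 3 gives, uniformly in $th_n\in H_n$,

$$h_n^{-4}d_A(th_n)=Bt^4+K(0)^2a_n^{-2}T_n\,t^{-2}+o_p(t^4+t^{-2}), \tag{3.3}$$

$$h_n^{-4}d_K(th_n)=Bt^4+\Psi_n(t)+o_p(t^4+t^{-2}),\qquad\Psi_n(t)=\frac2{z_n^2}\sum_{X_j\notin I}\psi\Big(\frac{z_nD_j}{a_nt}\Big). \tag{3.4}$$

The two sides of (3.4) may be infinite together. Lemma 4 gives

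$$h_n^{-4}\inf_{h\notin H_n}d_A(h)\to\infty\quad\text{in probability}, \tag{3.5}$$

and the same for $d_K$ under (2.1). Finally, $\hat f_h(X_j)\ge K(0)/(nh)$ implies

$$nd_A(h)\ge\Big[K(0)h^{-1}\max_j\{nf(X_j)\}^{-1}-1\Big]_+^2 . \tag{3.6}$$

The maximum here is $\asymp_pa_n$ by Lemma 1.

**Proof of Theorem 1.** By (3.3) and (3.5), $d_A(\hat h_0)\asymp_ph_n^4$, and $d_A(\hat h)=O_p(h_n^4)$ exactly when $\hat h\asymp_ph_n$. The function $Bt^4+\tau t^{-2}$ has the unique minimizer $t_0=(\tau/2B)^{1/6}$ and equals $3Bt_0^4\varrho(t/t_0)$. The assertions follow on taking $\tau=K(0)^2a_n^{-2}T_n\asymp_p1$. □

**Proof of Theorem 2.** Put $\hat t=\hat h_K/h_n$. By Theorem 1, we must show that (2.1) is equivalent to $\hat t\asymp_p1$.

Assume (2.1), so that $cz^2-C\le\psi(z)\le Cz^2+C$. By Lemma 1 and (3.2), $\Psi_n(t)$ lies between two positive multiples of $a_n^{-2}S_nt^{-2}$, up to an error $o_p(t^4+t^{-2})$. Then (3.4) and Lemma 4 give $\hat t\asymp_p1$.

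Conversely, assume $\hat t\asymp_p1$. Let $D$ be the largest $D_j/a_n$ with $X_j\notin I$. By Lemma 1, $D\asymp_p1$. Choose $M>1$ so that, for all large $n$, both $\hat t$ and $D$ lie in $[1/M,M]$ with probability above $1/2$.

Compare (3.4) at $\hat t$ and at $4M^3$. With positive probability on the event just described, $\Psi_n(\hat t)$ is finite and

$$\Psi_n(\hat t)-\Psi_n(4M^3)\le B(4M^3)^4+1 .$$

Every summand of this difference is nonnegative. Keeping only the one that belongs to $D$, and writing $y_n=z_n/M^2$, we obtain the deterministic statements

$$\psi(y_n)<\infty,\qquad\psi(y_n)-\psi(y_n/4)\le Cy_n^2 .$$

Since $y_n\to\infty$ and $y_{n+1}/y_n\to1$, each large $y$ satisfies $y\le y_n\le2y$ for some $n$. Hence $\psi(y)-\psi(y/2)\le Cy^2$ for large $y$. Summing over $y,y/2,y/4,\ldots$ gives $\psi(y)\le C(1+y^2)$, which is the upper bound in (2.1).

Suppose the lower bound fails, so that $\psi(x_l)/x_l^2\to0$ for some $x_l\to\infty$. Choose $n=n_l$ with $z_n\sim x_l^{1/2}\psi(x_l)^{1/4}$. Then $x_l/z_n\to\infty$ and $\psi(x_l)/z_n^2\to0$. So $\psi(Az_n)/z_n^2\to0$ for every fixed $A$.

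Fix $t$ and an integer $m$. Along this sequence, the summands of $\Psi_n(t)$ from the $m$ smallest and $m$ largest observations tend to zero in probability. The others total at most $O_p(N/z_n^2)+Ct^{-2}a_n^{-2}\sum'D_j^2$, where $\sum'$ omits those $2m$ observations. By Lemma 1 this is small in probability when $m$ is large. Thus $\Psi_n(t)\to0$ in probability.

The right side of (3.4) therefore tends to $B/(16M^4)$ at $t=1/(2M)$. On $[1/M,M]$ it is at least $B/M^4+o_p(1)$. This contradicts the choice of $M$. □

**Proof of Theorem 3.** Here $2\psi(z)=z^2$, so Lemma 1 gives $\Psi_n(t)=\{a_n^{-2}S_n+o_p(1)\}t^{-2}$. Minimizing (3.4) gives the first assertion. Theorem 1 then gives $\hat h_K/\hat h_0=(2\pi S_n/T_n)^{1/6}(1+o_p(1))$, and the two limits follow from Lemma 1.

For the last assertion, take a side with $\lambda_\pm=1$ and condition on all Poisson points except its $\Gamma_1$, which is then uniform on $(0,\Gamma_2)$. According as $\gamma_1<\gamma_2$ or not, $\rho^6$ equals one of two positive analytic functions of $\Gamma_1\in(0,\Gamma_2)$. Both tend to zero as $\Gamma_1\to0$. So neither is constant, and their level sets are countable. □

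**Proof of Theorem 4(a).** We estimate the two parts $T_n^\pm$ of $T_n$ from the extreme gaps $G_i^\pm$, both defined before Lemma 1. Drop the sign and fix integers $l<m$. Put $Y_m=\sum_{i=m}^{2m-1}G_i$ and

$$\hat\xi=\max\{0,\log_2(Y_m/Y_{2m})\},\qquad\hat a=Y_m\Big/\int_m^{2m}s^{-1-\hat\xi}ds .$$

The first of these is the estimator of Pickands (1975), truncated at zero. Define $\hat\Gamma_i\in(0,m)$ and $\hat T$ by

$$\sum_{r=i}^{m-1}G_r=\hat a\int_{\hat\Gamma_i}^ms^{-1-\hat\xi}ds,\qquad\hat T=\hat a^2\sum_{i\le l}\hat\Gamma_i^{-2-2\hat\xi}.$$

Then $\hat T$ is a continuous function of finitely many gaps, homogeneous of degree two. By Lemma 1, $\hat T^\pm/T_n^\pm$ converges in law to the same ratio formed from $(\gamma_i^\pm)$ and $T^\pm$.

In this limit let $m\to\infty$, and use $\Gamma_m=m+O_p(m^{1/2})$. Writing $\xi$ for the index of the side in question, we find successively

$$\hat\xi-\xi=O_p(m^{-1/2}),\qquad\hat a-1=O_p(m^{-1/2}\log m),$$

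$$\int_{\hat\Gamma_i}^1s^{-1-\hat\xi}ds=\int_{\Gamma_i}^1s^{-1-\xi}ds+O_p(m^{-1/2}\log^2m).$$

These hold uniformly in $\xi\in[0,1/2]$, so $\hat\Gamma_i\to\Gamma_i$ in probability, uniformly as well. The terms with $i>l$ form a fraction at most $\sum_{i>l}(\Gamma_1/\Gamma_i)^2$ of $T^\pm$. Choosing $l$ and then $m$, independently of $f$, therefore makes both limiting ratios as close to one in probability as we wish.

Let $\hat h_\varphi$ be the Kullback-Leibler bandwidth for the normal kernel, and set

$$\hat h=\hat h_\varphi\{K(0)^2(\hat T^-+\hat T^+)/(4k^2S_n)\}^{1/6}.$$

Theorems 1 and 3 give $(\hat h/\hat h_0)^6=(1+o_p(1))(\hat T^-+\hat T^+)/T_n$. The formula for $R_n$ in Theorem 1 completes the proof. □

**Proof of Theorem 4(b).** We combine the contiguity argument familiar from superefficiency with a diagonal construction.

*The perturbations.* Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. On $\{f_0>0\}$ put

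$$\omega_{l,\theta}=l\,\chi\big(l^{-2}\log(\theta/f_0)\big).$$

This is $0$ where $f_0\ge\theta$, and $l$ where $f_0\le\theta e^{-l^2}$. Let $\theta_{l+1}\le\theta_le^{-l^2}$, and let $\omega=\sum_l\omega_{l,\theta_l}$ be a finite or infinite sum. We check that the density $f=c_0f_0e^{-\omega}$ lies in $\mathcal F$.

As a function of $\log(1/f_0)$, $\omega$ has first and second derivatives that are bounded and vanish at infinity. Hence

$$\frac{|f'|+|f''|}f\le C\Big\{\frac{|f_0'|+|f_0''|}{f_0}+\Big(\frac{f_0'}{f_0}\Big)^2\Big\}.$$

Together with $f\le c_0f_0$, this gives (ii).

Let $F$ be the distribution function of $f$, and $Q_0$ the quantile function of $f_0$. The function $\ell(p)=\exp\{-\omega(Q_0(p))\}$ is slowly varying at $0$. By Karamata's theorem, $F(Q_0(p))=c_0\int_0^p\ell\sim c_0p\ell(p)$. So $F\circ Q_0$ and its inverse are regularly varying with index one. Composing $f\circ Q_0$ with this inverse gives (iii) on the left, with unchanged index. The right tail is treated in the same way.

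*One step.* Let $g$ be such a density with a finite sum, possibly empty, and fix $l$. There is a $c_g>0$ with $g\ge c_gf_0$, and equality holds where $f_0$ is small. Let $a_n,h_n,q_\pm,B,I,T_n$ refer to $g$. For a constant $A\ge1$ put

$$\theta=A/(na_n),\qquad g_n=g\exp(-\omega_{l,\theta})/c_n,$$

where $c_n\le1$ is the normalizing constant. We claim that $A$ can be chosen so that, for all large $n$,

$$P_{g_n}\{R_n(\hat h)>e^{2l/3}/3\}>1-1/l, \tag{3.7}$$

where ASE is computed with $g_n$.

By (3.1), $nP_g\{f_0(X)<\theta\}=O(1)$. Hence $c_n=1-O(1/n)$, and the likelihood ratio of the sample is at most $c_n^{-n}=O(1)$. So all $o_p$ and $O_p$ statements valid under $g$ remain valid under $g_n$. In particular, the hypothesis and Theorem 1 give $\hat h^6=(1+o_p(1))K(0)^2T_n/(2Bn)$.

The numbers $\mu_j=g(X_j)/g_n(X_j)$ lie in $[c_n,e^l]$. They equal $c_n$ except at $O_p(1)$ observations, none of which is in $I$. Moreover

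$$\frac{\hat f_h(X_j)}{g_n(X_j)}-1=\mu_j\Big[\frac{\hat f_h(X_j)}{g(X_j)}-1\Big]+(\mu_j-1).$$

By (3.8) below, the ASE for $g_n$ therefore satisfies (3.3) with $T_n'=\sum_j\{ng_n(X_j)\}^{-2}$ in place of $T_n$. Comparing its values at $\hat h$ and at $\{K(0)^2T_n'/(2Bn)\}^{1/6}$ gives

$$R_n(\hat h)\ge\tfrac23(T_n'/T_n)^{1/3}+o_p(1).$$

Let $V$ be the part of $T_n$ that comes from observations with $f_0(X_j)>\theta e^{-l^2}$. Then $T_n\le c_n^{-2}e^{-2l}T_n'+V$. By (3.1), with $C$ independent of $A$,

$$\limsup_na_n^{-2}E_{g_n}V\le C\int_0^\infty\min(A^{-2},s^{-3/2})\,ds,$$

and the right side tends to zero as $A\to\infty$.

To bound $T_n'$ below, fix $s_0\ge1$ and take a side with $a_n^\pm=a_n$. The points whose tail probability under $g$ on that side lies in $[s_0/n,2s_0/n]$ have $g_n$-mass at least $e^{-l}s_0/n$. At these points $(ng)^{-1}\ge a_n(2s_0)^{-2}$. So $T_n'\ge c_n^2a_n^2(2s_0)^{-4}$ with probability at least $1-\exp(-e^{-l}s_0)$.

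Choose $s_0$ and then $A$ so that $V\le e^{-2l}T_n'$ with probability above $1-1/(2l)$ for large $n$. On this event $T_n'/T_n\ge e^{2l}/3$. This proves (3.7).

*Iteration.* Apply the step to $g=f_{l-1}$ with a large $n=n_l$, and call the resulting density and threshold $f_l$ and $\theta_l$. Increasing $n_l$ makes $\theta_l$ as small as we please.

For $\eta>0$, let $\mathcal A_\eta$ be the set of samples of size $n_l$ with two properties. First, $f_0(X_j)\ge\eta$ for all $j$. Second, the inequality in (3.7) holds when ASE is computed with $bf_l$, for every $b\in[1,1+\eta]$.

That inequality says that $d_A(\hat h)>e^{2l/3}d_A(h)/3$ for some $h$, which is an open condition on $b$. So $\mathcal A_\eta$ increases almost surely to the event in (3.7) as $\eta\downarrow0$. Pick $\eta_l$ with $P_{f_l}(\mathcal A_{\eta_l})>1-1/l$.

Let $f_*\in\mathcal F$ correspond to the infinite sum. If $\theta_{l+1}$ is small enough, then whatever the later choices, $f_*=bf_l$ on $\{f_0\ge\eta_l\}$ for some $b\in[1,1+\eta_l]$. Then (3.7) holds at $n=n_l$ with $f_*$ in place of $g_n$, for every $l$. □

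It remains to prove the lemmas. Let $G_i^-$ be the gap between the $i$th and $(i+1)$th smallest observations, and define $G_i^+$ in the same way from the largest. Let $S_n^-,T_n^-$ be the parts of $S_n,T_n$ that come from the $\lfloor n/2\rfloor$ smallest observations, and let $S_n^+,T_n^+$ be the rest.

**Lemma 1.** *Jointly in distribution,*

$$G_i^\pm/a_n^\pm\to\gamma_i^\pm\quad(i\ge1),\qquad(a_n^\pm)^{-2}(S_n^\pm,T_n^\pm)\to(S^\pm,T^\pm).$$

*Each of $S_n^{1/2}$, $T_n^{1/2}$, $\max_jD_j$ and $\max_j\{nf(X_j)\}^{-1}$ is $\asymp_pa_n$. The contribution to $(S_n+T_n)/a_n^2$ from all but the $m$ smallest and $m$ largest observations tends to zero in probability as $n\to\infty$ and then $m\to\infty$. The contribution from observations in $I$ is $o_p(1)$.*

**Proof.** Let $E_i^\pm=\Gamma_i^\pm-\Gamma_{i-1}^\pm$, with $\Gamma_0^\pm=0$, and let $\nu=\lfloor n/2\rfloor$. Realize the $n+1$ uniform spacings as

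$$(E_1^-,\ldots,E_\nu^-,E_{n+1-\nu}^+,\ldots,E_1^+)/\Sigma_n,$$

where $\Sigma_n$ is the sum of the entries. Then $\Sigma_n/n\to1$ almost surely. At the $i$th observation from either end, $1/(nf)$ equals $n^{-1}q_\pm(\Gamma_i^\pm/\Sigma_n)$. The gap $G_i^\pm$ is the integral of $q_\pm$ from $\Gamma_i^\pm/\Sigma_n$ to $\Gamma_{i+1}^\pm/\Sigma_n$.

Divide both quantities by $a_n^\pm$. By the uniform convergence theorem, they tend almost surely to $(\Gamma_i^\pm)^{-1-\xi_\pm}$ and $\gamma_i^\pm$. By (3.1), for large $i$ and $n$ they are at most $Ci^{-3/4}$ and $CE_{i+1}^\pm i^{-3/4}$, which are almost surely square summable. So both sequences converge in $\ell^2$.

Each $D_j$ is the smaller of its adjacent gaps. All assertions but the last now follow, and they do not use $\xi<1/2$.

For the last, pass to a subsequence on which $a_n^\pm/a_n$ converge. A side with limit zero contributes $o(1)$ in total. On $I$ we have $(na_nf)^{-1}\le1/z_n\to0$. So on a side with positive limit, each fixed extreme observation is eventually outside $I$. □

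**Lemma 2.** *Let $W\ge0$ be integrable with all moments finite, and let $h\le n^{-\delta}$. Then $W_h*f\le Cf$ on $J$. If $W$ is a symmetric probability density, then also*

$$|W_h*f-f|\le Ch^2f^{1-\delta/2}\ \text{ on }J,\qquad n\int_{I^c}W_h*f\le CN .$$

**Proof.** Fix $m\ge2/\delta$. By (ii), $f^{1/m}$ is Lipschitz, so

$$f(x+y)\le C\{f(x)+|y|^m\}.$$

On $J$ we have $h^m\le n^{-2}\le f(x)$, and hence $f(x+hz)\le Cf(x)(1+|z|^m)$. This gives the first bound. It also gives the second, by Taylor's formula and $|f''|\le Cf^{1-\delta/2}$.

For the third, let $Z$ have density $W$ and be independent of $X$. If $f(X+hZ)<\beta_n$, then either $f(X)<2C\beta_n$ or $|hZ|^m\ge\beta_n$. The first event has probability at most $N/n$ by (3.2). The second has probability at most $Cn^{-2}/\beta_n\le C/n$. □

**Lemma 3.** *Put $v_j=kh^2f''(X_j)/f(X_j)$ if $X_j\in I$, and $v_j=K(0)/\{nhf(X_j)\}$ otherwise. Uniformly in $h\in H_n$,*

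$$\sum_j\Big[\frac{\hat f_h(X_j)}{f(X_j)}-1-v_j\Big]^2=o_p(\Lambda(h)), \tag{3.8}$$

*and (3.3) and (3.4) hold. Moreover, uniformly in $n^{-2}\le h\le n^{-\delta}$,*

$$U_K(h):=\sum_{X_j\in I}(r_j-1)=o_p(\Lambda(h)). \tag{3.9}$$

**Proof.** We shall use the fact that $hK_h(x)$ is nondecreasing in $h$, and the identity

$$\frac{\hat f_h(X_j)}{f(X_j)}=\frac{K(0)}{nhf(X_j)}+\Big(1-\frac1n\Big)r_j . \tag{3.10}$$

*Observations in $I$.* Write $r_j-1=b_j+e_j$, where $b_j=f_h(X_j)/f(X_j)-1$. Lemma 2 gives $|b_j|\le Cn^{-\delta}$. The function

$$1_I\sup_{h\le n^{-\delta}}\big|h^{-2}(f_h/f-1)-kf''/f\big|$$

tends to zero pointwise and is at most $Cf^{-1/4}$. So its mean square under $f$ tends to zero. With the law of large numbers, this gives, uniformly in $h$,

$$\sum_{X_j\in I}(b_j-v_j)^2=o_p(nh^4),\qquad\sum_{X_j\in I}v_j^2=(B+o_p(1))nh^4 .$$

Given $X_j=x\in I$, the estimator $\hat f_{j,h}(x)$ averages independent variables that are bounded by $K(0)/h$ and have variance at most $Cf(x)/h$. On $H_n$ we have $nhf(x)\ge n^{1/20}/\log n$. Bernstein's inequality gives

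$$P\{e_j^2>\log^2n/(nhf(x))\mid X_j=x\}\le2\exp(-c\log^2n).$$

Take a union over $j$ and over a geometric grid in $H_n$ with ratio $1+n^{-2}$. Passing between grid points adds only $O(1/n)$ to the bound on $|e_j|$, by monotonicity and $|\partial f_h/\partial h|\le C$. So, with probability tending to one, $e_j^2\le C\log^2n/\{nhf(X_j)\}$ for all $X_j\in I$ and all $h\in H_n$.

Now $E\sum_{X_j\in I}\{nf(X_j)\}^{-1}=|I|\le|J|$. By (3.2), the sum of $e_j^2$ over $I$ is $o_p(\Lambda)$. So is the sum over $I$ of the squared first term of (3.10). This proves the part of (3.8) that comes from $I$. It also shows that, uniformly on $H_n$,

$$\max_{X_j\in I}|r_j-1|=o_p(1),\qquad\sum_{X_j\in I}(r_j-1)^2=Bnh^4+o_p(\Lambda). \tag{3.11}$$

*Observations outside $I$.* For $x\in J$, Lemma 2 gives $E(r_j^2\mid X_j=x)\le C+C/\{nhf(x)\}$. Hence

$$E\sum_{X_j\in J\setminus I}(1+r_j^2)\le C(N+|J|/h)\le Cn^{-1/11}\Lambda(h).$$

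Apply this at the $O(\log n)$ points $2^{-l}n^{-\delta}$ of $H_n$, and use monotonicity between them. The sum is then $o_p(\Lambda)$ uniformly, and (3.10) completes the proof of (3.8).

By Lemma 1, $\sum_jv_j^2=Bnh^4+K(0)^2T_nh^{-2}+o_p(\Lambda)$, which is $O_p(\Lambda)$. So (3.8) and the Cauchy-Schwarz inequality give (3.3).

*The linear term.* The function $L(z)=-zK'(z)$ is a symmetric probability density, and $L$, $K^2$ and $L^2$ have all moments finite. For $W=K$ or $W=L$, put

$$U_W(h)=\frac1{n-1}\sum_{i\ne j}\Phi(X_j,X_i),\qquad\Phi(x,y)=1_I(x)\Big\{\frac{W_h(x-y)}{f(x)}-1\Big\}.$$

For $W=K$ this agrees with (3.9). Lemma 2 gives three bounds:

- The projection $E\Phi(x,X)$ has mean square at most $Ch^4$.
- The projection $E\Phi(X,y)=P(X\notin I)-\int_{I^c}W_h(x-y)dx$ lies in $[-1,1]$ and has mean absolute value at most $CN/n$.
- $E\Phi(X_1,X_2)^2\le C(1+|J|/h)$.

Hoeffding's decomposition and (3.2) then give

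$$EU_W(h)^2\le C(N^2+nh^4+|J|/h)\le Cn^{-2/11}\Lambda(h)^2 .$$

We have $hU_K'=U_L-U_K$ almost everywhere, and $|h\Lambda'|\le4\Lambda$. Therefore

$$\sup_{n^{-2}\le h\le n^{-\delta}}\frac{|U_K|}\Lambda\le\frac{|U_K(n^{-\delta})|}{\Lambda(n^{-\delta})}+\int_{n^{-2}}^{n^{-\delta}}\frac{|U_L|+5|U_K|}\Lambda\,\frac{dh}h .$$

The right side has mean $O(n^{-1/11}\log n)$, which proves (3.9).

*The likelihood.* By (3.9), (3.11) and Taylor's formula, the observations in $I$ contribute $Bnh^4+o_p(\Lambda)$ to $nd_K(h)$. For the others we keep only the nearest neighbour, in the spirit of Schuster and Gregory (1981) and Hall (1987). Since $K$ is unimodal,

$$\frac{K(D_j/h)}{(n-1)h}\le\hat f_{j,h}(X_j)\le\frac{K(D_j/h)}h . \tag{3.12}$$

So $-\log r_j=\psi(D_j/h)+O(\log n)$ whenever $X_j\in J$ and $n^{-2}\le h\le1$. The errors outside $I$ total $O_p(N\log n)=o_p(\Lambda)$. This proves (3.4). □

**Lemma 4.** *Relation (3.5) holds. Under (2.1), it also holds with $d_K$ in place of $d_A$.*

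**Proof.** *Small bandwidths.* For $h\le h_n/\log n$, the assertion about $d_A$ follows from (3.6).

For $d_K$, use $\psi(z)\ge cz^2-C$. If $n^{-2}\le h\le h_n/\log n$, apply $-\log r\ge1-r$ on $I$ and (3.12) elsewhere. With (3.9) and Lemma 1, this gives

$$nd_K(h)\ge-2U_K(h)+2ch^{-2}\sum_{X_j\notin I}D_j^2-O_p(N\log n)=(2c+o_p(1))S_nh^{-2}.$$

If $h<n^{-2}$, apply (3.12) to every observation. Then

$$nd_K(h)\ge2cS_nh^{-2}-Cn\log(1/h)=(2c+o_p(1))S_nh^{-2}.$$

In both cases $S_nh^{-2}\ge a_n^{-2}S_n\,z_n^2\log^2n$, which suffices.

*Large bandwidths.* Put $\alpha(h)=n^{-1}\sum_j\{\hat f_h(X_j)/f(X_j)\}^{1/2}$. We show that, with probability tending to one,

$$\sup_{h\ge n^{-\delta}}\alpha(h)\le1-cn^{-4\delta}. \tag{3.13}$$

Since $\hat f_h\le K(0)/h$ and $\int f^{1/2}<\infty$, there is a constant $M$ such that $\sup_{h\ge M}\alpha(h)\le1/2$ with probability tending to one.

The function $1-\int(ff_h)^{1/2}=\frac12\int(f_h^{1/2}-f^{1/2})^2$ is continuous in $h$. It is positive, because $f_h=f$ would force the characteristic function of $K$ to equal one near zero. By Fatou's lemma it is at least $(B/8+o(1))h^4$ as $h\to0$. So it is at least $ch^4$ on $(0,M]$.

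For $n^{-\delta}\le h\le M$,

$$\alpha(h)\le n^{-1}\sum_j(f_h/f)^{1/2}(X_j)+n^{-1}\sum_j(|\hat f_h-f_h|/f)^{1/2}(X_j).$$

The first average has mean $\int(ff_h)^{1/2}$ and variance at most $1/n$. The second has mean at most $C(nh)^{-1/4}\int f^{1/2}\le Cn^{-1/5}$. Hence

$$P\Big\{\alpha(h)>\int(ff_h)^{1/2}+n^{-5\delta}\Big\}\le Cn^{5\delta-1/5}.$$

Take a union over a geometric grid with ratio $1+n^{-5\delta}$. It has $O(n^{5\delta}\log n)$ points, and $10\delta<1/5$. Since $h^{1/2}\alpha(h)$ is nondecreasing, (3.13) follows.

Finally, the inequalities $|r-1|\ge1-r^{1/2}$ and $-2\log r\ge4(1-r^{1/2})$ give

$$d_A(h)^{1/2}\ge1-\alpha(h),\qquad d_K(h)\ge4\big[1-\{n/(n-1)\}^{1/2}\alpha(h)\big].$$

So, with probability tending to one, both $d_A$ and $d_K$ are at least $cn^{-8\delta}$ for all $h\ge n^{-\delta}$. Since $n^{-8\delta}/h_n^4\to\infty$, the lemma follows. □
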